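# No Critical Observation Rate under Action-Triggered Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the optimal value of an Action-Triggered Sporadically Traceable Markov Decision Process (ATST-MDP) depends on the probabilities with which actions reveal the state. Kalman filtering over a lossy channel has a critical observation rate below which performance collapses, and so does a five-state MDP whose observations are triggered by states. We prove that finite ATST-MDPs have none, even if some actions never reveal the state. For linear ATST-MDPs with dimension $d$, $A$ actions, and trigger probabilities bounded away from zero, we prove more: the logarithm of the optimal value is Lipschitz in the log-odds of observation, with a constant independent of the horizon, the transition kernel, and the rewards. The best such constant is $\exp(A^{\Theta(d)})$ for $d\ge 9$ and $A\ge d^2$. Thus thresholds in the observation rate can be doubly exponentially narrow, and no narrower.

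## 1 Introduction

An agent that acts through an unreliable sensor needs to know how much its performance depends on that sensor. In linear estimation, the dependence has a phase transition: for an unstable plant, the expected error covariance diverges below a critical packet arrival rate [Sin+04].

Ryabchenko and Mou [RM25] introduced ATST-MDPs, in which action $a$ reveals the next state with probability $\beta(a)$. They treat $\beta$ as fixed and measure regret against the best policy for it. We ask how this benchmark moves with $\beta$: **as the horizon grows, can an arbitrarily small loss of sensor reliability destroy a constant fraction of the optimal value?**

There is reason to expect so. Lowering $\beta$ makes long runs without observations exponentially more likely, and over long horizons such runs can decide the outcome. The answer depends on the observation mechanism:

1. **State-triggered observations.** A critical rate can occur with five states.
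2. **Action-triggered observations with a positive floor.** There is no critical rate, and the sharpness of any threshold is bounded in terms of the dimension, the number of actions, and the floor.
3. **Action-triggered observations with silent actions.** Finite models still have no critical rate. This covers paid observations from an unreliable sensor.

**Related work.** Chen and Liew [CL23] prove monotonicity and continuity in a constant observation rate at a fixed discount factor. The perturbation bound of [RM25, Theorem 3.4] grows with the horizon. Horizon-free bounds are known for fully observed finite models [FW84; Sol03], but they scale with the number of states, and the augmented state space of an ATST-MDP is infinite. For general partially observable MDPs (POMDPs), the long-run value is only lower semicontinuous under support-preserving perturbations [CSZ22]. The closest recent work [ACL26] approximates long-run values of finite POMDPs in which every transition can be revealed. Appendix A gives further comparison and credits the tools we use.

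**Contributions and paper organization:**

- In Section 2, we define critical rates and exhibit one under state-triggered observations.
- In Section 3, we prove horizon-free stability for linear ATST-MDPs. Subsection 3.1 gives the matching doubly exponential lower bound.
- In Section 4, we rule out critical rates in all finite ATST-MDPs, including those with silent actions.

## 2 Problem Setting

We recall the model in Subsection 2.1, state the question in Subsection 2.2, and describe the interval between two observations in Subsection 2.3.

### 2.1 Preliminaries and Notation

**ATST-MDPs.** An ATST-MDP $(\mathcal S,\mathcal A,\mathbb P,r,\gamma,\beta)$ has a measurable state space, $A<\infty$ actions, rewards $r(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. The agent knows the initial state. After action $a$, a *data-burst* reveals the new state with probability $\beta_a=\beta(a)$, independently of the transition. Otherwise the agent sees nothing. Action $a$ is *silent* if $\beta_a=0$.

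Let $H=1/(1-\gamma)$, and let $v_\beta(s)=(1-\gamma)V^*(s)\in[0,1]$ be the normalized optimal value. As usual, randomization and additional memory do not increase it. Since an agent can discard data-bursts at random, $v_\beta$ is nondecreasing in each $\beta_a$.

**Assumption 2.1** (Linear transitions). There are a bounded measurable $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ and a vector $\mu$ of $d$ finite signed measures such that $\mathbb P(\cdot|s,a)=\langle\phi(s,a),\mu(\cdot)\rangle$.

This is the transition part of the linear MDP assumption [Jin+19]. Rewards need not be linear. A finite MDP satisfies it with $d=|\mathcal S|$.

**Notation.** Write $\bar\beta_a=1-\beta_a$, $r_a=r(\cdot,a)$, $b(f)=\int f\,db$, and $bP_a=\int\mathbb P(\cdot|s,a)\,b(ds)$. Inequalities between measures hold setwise. Define

$$D(\beta,\beta')=\max_a\left|\ln\frac{\beta_a}{\bar\beta_a}-\ln\frac{\beta'_a}{\bar\beta'_a}\right|,$$

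where a term is zero whenever $\beta_a=\beta'_a$, including at $0$ and $1$.

### 2.2 Critical Observation Rates

For finite $\mathcal S$, the long-run value $g_\beta(s)=\lim_{\gamma\to1}v_\beta(s)$ exists [RSV02].

**Definition 2.2.** Fix the coordinates of $\beta$ that equal $0$ or $1$, and let the others vary. We call $\beta$ *critical* if, for some state $s$, the long-run value at $s$ is discontinuous at $\beta$, or takes both zero and positive values in every neighborhood of $\beta$.

Critical rates exist if the trigger probability may depend on the hidden state. The following example adapts a probabilistic automaton of [GO10].

**Example 2.3** (State-triggered observations). There are three states *good*, *bad* and *neutral*, and two absorbing states *success* and *failure*. The reward is $1$ in success and $0$ elsewhere. The initial state is neutral. A *deal* moves to good or bad with equal probability. The actions are:

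- *Fold*, which deals.
- *Bet*, which sends good to success and bad to failure, and deals from neutral.
- *Wait*, which sends good to neutral with probability $1/2$ and otherwise leaves the state unchanged.

Waiting in bad reveals the state with probability $\beta$. Nothing else reveals it.

After a deal, suppose the agent waits $n$ times and then bets, folding if it sees bad. It succeeds with probability $2^{-n}/2$ and fails with probability $\bar\beta^n/2$. For $\beta>1/2$, repeating this with large $n$ shows that the long-run value is $1$. For $\beta\le1/2$, failure is at least as likely as success in every deal under any strategy. The value is then $1/2$, attained by betting immediately.

### 2.3 Outcomes of Action-Sequences

Let each step end the episode with probability $1-\gamma$. In that case the outcome is *win* with probability $r(s,a)$ and *lose* otherwise. Then $v_\beta$ is the optimal probability of winning.

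Suppose the agent observes $s$ and plays $\boldsymbol a=(a_1,a_2,\dots)$ until a data-burst or the end of the episode. Put $b_0=\delta_s$, $b_t=b_{t-1}P_{a_t}$, and $\pi_t=\prod_{l\le t}\gamma\bar\beta_{a_l}$. The *outcome law* on $\mathcal S\cup\{\mathrm{win},\mathrm{lose}\}$ is

$$p_\beta(s,\boldsymbol a)=\sum_{t\ge1}p_t,\qquad p_t=\pi_{t-1}\,o_\beta(b_{t-1},a_t),\tag{1}$$

where

$$o_\beta(b,a)=\gamma\beta_a\,bP_a+(1-\gamma)\big[b(r_a)\,\delta_{\rm win}+b(1-r_a)\,\delta_{\rm lose}\big].$$

We extend all value-functions by $1$ at win and $0$ at lose. Unrolling the Bellman optimality equation of [RM25] gives

$$v_\beta(s)=\max_{\boldsymbol a}\ p_\beta(s,\boldsymbol a)(v_\beta).\tag{2}$$

## 3 Horizon-Free Stability of Linear ATST-MDPs

For $\beta_0\in(0,1)$, let

$$L=\lceil 16d^6/\beta_0\rceil^{(5A^2d^6)^d}.$$

**Theorem 3.1** (Stability). Under Assumption 2.1, whenever $D(\beta,\beta')<\infty$,

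$$v_{\beta'}(s)\ge e^{-C\,D(\beta,\beta')}\,v_\beta(s)\qquad\text{for all }s\in\mathcal S\tag{3}$$

holds with each of the following constants:

1. $C=(3d+1)(2+\ln H)$, for arbitrary trigger probabilities.
2. $C=(3d+1)(4L+1)$, if $\beta_a,\beta'_a\ge\beta_0$ for every $a$.

The second constant does not depend on the horizon, the number of states, or the smallest transition probability.

Part 1 is obtained by keeping the action-sequences unchanged. To remove the logarithm, the agent must alter its behavior during long runs without observations. The next lemma shows that it always has a suitable alternative.

**Lemma 3.2** (Loops). Under Assumption 2.1, for every initial distribution $b_0$ and all actions $a_1,\dots,a_L$, there are $0\le i<j\le L$ such that

$$(1-\beta_0)^{j-i}\,b_j\le\tfrac12\,b_i .$$

Hence the agent can repeat $a_{i+1},\dots,a_j$ until the next data-burst while increasing the probability of every outcome, however rare, by only a bounded factor. When $\beta$ decreases, we divert the additional probability of remaining unobserved into these loops. See Appendix B for the proofs.

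### 3.1 Doubly Exponentially Sharp Thresholds

The size of $L$ reflects real behavior.

**Theorem 3.3** (Sharp thresholds). For integers $k\ge3$ and $m\ge2$, there is $N\ge3^{m^{k-3}}$ with the following property. For every $\beta_c\in(0,1)$, there is a discounted MDP with $2k+1$ states, $k(m+1)+2$ actions, and an initial state $o$ such that, for every constant trigger probability $\beta\in(0,1)$,

$$1-\frac1N-\Big(\frac{\bar\beta}{\bar\beta_c}\Big)^N\le v_\beta(o)\le2(N+2)\Big(\frac{\bar\beta_c}{\bar\beta}\Big)^N.\tag{4}$$

The value therefore rises from $0.01$ to $0.99$ within distance $O(\log N/N)$ of $\beta_c$.

Let $C^*(d,A,\beta_0)$ be the least constant for which (3) holds for all models of dimension at most $d$ with at most $A$ actions, all horizons, and all $\beta,\beta'\ge\beta_0$.

**Corollary 3.4.** Fix $\beta_0\in(0,1)$. As $A\to\infty$, uniformly over $9\le d\le\sqrt A$,

$$\log\log C^*(d,A,\beta_0)=\Theta(d\log A).$$

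Both statements are proved in Appendix C.

## 4 Long-Run Values with Silent Actions

Lemma 3.2 helps only if every step has a chance of revealing the state. With silent actions, the agent can perform arbitrarily long blind maneuvers between attempts to observe. Critical rates are nevertheless impossible.

Partition the actions into $\mathcal A_0,\mathcal A_1,\mathcal A_*$ and fix $\beta_0\in(0,1/2)$. Let $\mathcal B$ consist of the trigger functions that equal $0$ on $\mathcal A_0$, equal $1$ on $\mathcal A_1$, and lie in $[\beta_0,1-\beta_0]$ on $\mathcal A_*$.

**Theorem 4.1** (No critical rate). For every finite MDP and every such $\mathcal B$, there is $C<\infty$ such that

$$g_{\beta'}(s)\ge e^{-C\|\beta-\beta'\|_\infty}g_\beta(s)\qquad\text{for all }s\in\mathcal S\text{ and }\beta,\beta'\in\mathcal B.$$

In particular, no finite ATST-MDP has a critical trigger function.

The proof, in Appendix D, replaces loops by limits of blind maneuvers. Unlike in Theorem 3.1, the constant depends on the MDP and is not explicit.

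## 5 Discussion and Future Work

Under action-triggered observations, the absence of a data-burst carries no information about the state. An agent with a worse sensor can therefore simulate the times at which a better sensor would have fired, and switch to a fallback at those times. Both horizon-free results use this, and it is what fails in Example 2.3.

Sharp thresholds require very long horizons: by part 1 of Theorem 3.1, the instances of Theorem 3.3 must have $\log H=\Omega(N/d)$. At moderate horizons the logarithmic bound is the useful one.

Two questions remain. Our bounds match when $A\ge d^2$, and we do not determine $C^*$ for a fixed number of actions. We also do not have an effective bound on the constant in Theorem 4.1.

## A Additional Related Work

**Revealing POMDPs.** Asadi, Chatterjee and Lurie [ACL26] show that approximating the long-run value of a finite revealing POMDP is EXPTIME-complete. Their model excludes silent actions and infinite state spaces. Steps 3 and 4 of Appendix D parallel two of their ideas: resynchronizing at a revealed state inside a recurrent component, and replacing that component by a terminal lottery. The comparison across observation rates and the treatment of silent actions are the additions here.

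**Tools.** Lemma B.1 is a variant of the relative perturbation bound for Markov chains [FW84; Sol03]. Lemma B.2 is an application of Richter's quadrature argument [Ric57]. The proof of Lemma 3.2 uses barycentric spanners [AK08], and its recursion is in the spirit of Rackoff's bounds for self-covering sequences [Rac78]. Unlike those bounds, it does not depend on the numerical entries of the system.

## B Horizon-Free Stability: Proofs

### B.1 Some Technical Lemmas

**Lemma B.1** (Finite chains). Let $F$ be finite. Consider two Markov chains on $F\cup\{\mathrm{win},\mathrm{lose}\}$, with win and lose absorbing and rows $\rho_i,\rho'_i$ for $i\in F$. Let $0<c_1\le1\le c_2$. Suppose that $\rho'_i\ge c_1\rho_i$, and that $\rho'_i(w)\le c_2\rho_i(w)$ for every $[0,1]$-valued function $w$ equal to $1$ at win and lose. Then the winning probabilities satisfy $\eta'\ge(c_1/c_2)^{|F|}\eta$.

*Proof.* Replace the rows one at a time. When replacing row $i$, let $u(j)$ be the probability of winning from $j$ without visiting $i$, and $w(j)$ the probability of never visiting $i$. Here $u(i)=w(i)=0$. Neither function depends on row $i$, and

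$$\eta(j)=u(j)+(1-w(j))\,\eta(i).$$

If $\rho_i(u)=0$, then $\eta(i)=0$ and the replacement cannot decrease $\eta$. Otherwise $\eta(i)=\rho_i(u)/\rho_i(w)$, and the replacement multiplies this ratio by at least $c_1/c_2$. ∎

Let $E$ be the span of the coordinates of $\mu$.

**Lemma B.2** (Positive quadrature). Let $f:\mathcal S\to\mathbb R^k$ be bounded and measurable. There are states $s_1,\dots,s_{dk}$ and linear functionals $\lambda_i$ on $E$, nonnegative on nonnegative measures, such that

$$b(f)=\sum_{i=1}^{dk}\lambda_i(b)f(s_i)\qquad\text{for all }b\in E.$$

*Proof.* Discard redundant coordinates so that $\mu$ is a basis of $E$. Put $\nu=\sum_j|\mu_j|$ and $G=d\mu/d\nu$. The cone $\{\xi:\langle\xi,\mu\rangle\ge0\}$ has a countable dense subset. Hence there is a set $\mathcal S'$ of full $\nu$-measure on which $\langle\xi,G(s)\rangle\ge0$ for every $\xi$ in this cone.

The mean of a finite-dimensional random vector lies in the convex hull of any set carrying its law. By Carathéodory's theorem for cones,

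$$\int G\otimes f\,d\nu=\sum_{i=1}^{dk}w_i\,G(s_i)\otimes f(s_i)$$

with $w_i\ge0$ and $s_i\in\mathcal S'$. Set $\lambda_i(\langle\xi,\mu\rangle)=w_i\langle\xi,G(s_i)\rangle$. ∎

Let $\mathcal C$ be the cone of finite nonnegative measures on $\mathcal S\cup\{\mathrm{win},\mathrm{lose}\}$ whose restrictions to $\mathcal S$ lie in $E$. It is closed and contains all terms of (1).

**Lemma B.3** (Comparison). Let $0<c_1\le1\le c_2$ and $c_3\ge0$. Suppose that for each $p=p_\beta(s,\boldsymbol a)$ there are a countable mixture $p'$ of laws $p_{\beta'}(s,\cdot)$ and a measure $q\in\mathcal C$ of mass at most $c_3/H$ such that

$$c_1p\le p'\le c_2p+q.$$

Then $v_{\beta'}\ge\big(c_1/(c_2+c_3)\big)^{3d+1}v_\beta$.

*Proof.* Fix a state $s_0$ and apply Lemma B.2 to $f=(1,v_\beta,v_{\beta'})$. Let $F=\{0,\dots,3d\}$. Define a linear map $\Pi$ that keeps the masses at win and lose and replaces the restriction $b$ to $\mathcal S$ by $\sum_{i\ge1}\lambda_i(b)\delta_i$. Identifying $i$ with $s_i$, this map preserves order, total mass, and the integrals of both value-functions.

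For $i\in F$, take a maximizer $p$ in (2) at $s_i$, and set $\rho_i=\Pi p$ and $\rho'_i=\Pi p'$. Every row gives mass at least $1/H$ to $\{\mathrm{win},\mathrm{lose}\}$. So (2) implies $v_\beta(s_i)=\eta(i)$ and $v_{\beta'}(s_i)\ge\eta'(i)$. For $w$ as in Lemma B.1, we have $\rho_i(w)\ge1/H$, and hence

$$\rho'_i(w)\le c_2\rho_i(w)+c_3/H\le(c_2+c_3)\rho_i(w).$$

Lemma B.1 gives the claim at $s_0$. ∎

### B.2 Proof of Theorem 3.1

We take Lemma 3.2 as given. By monotonicity, we may replace $\beta'$ by $\min(\beta,\beta')$ and assume $\beta'\le\beta$. Let $\Delta=D(\beta,\beta')$.

The derivatives of $\ln x$ and $\ln(1-x)$ with respect to the log-odds of $x$ are $1-x$ and $-x$. Therefore

$$e^{-\Delta}o_\beta\le o_{\beta'}\le o_\beta,\qquad \bar\beta_a\le\bar\beta'_a\le e^{\Delta\beta_a}\bar\beta_a.\tag{5}$$

Fix $s$ and $\boldsymbol a$, and write $p=\sum_tp_t$ as in (1).

**Part 1.** First suppose $\Delta<1$. Take $p'=p_{\beta'}(s,\boldsymbol a)$ and $Z_t=\sum_{l<t}\beta_{a_l}$. By (5),

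$$e^{-\Delta}p\le p'\le\sum_te^{\Delta Z_t}p_t\le H^\Delta p+q,\qquad q=\sum_t(e^{\Delta Z_t}-H^\Delta)_+\,p_t.$$

The mass of $\sum_{l\ge t}p_l$ is $\pi_{t-1}\le e^{-Z_t}$. So the terms with $Z_t\ge z$ have total mass at most $e^{-z}$, and $q$ has mass at most

$$\int_{\ln H}^\infty\Delta e^{(\Delta-1)z}\,dz=\frac{\Delta}{1-\Delta}H^{\Delta-1}.$$

Lemma B.3 yields $v_{\beta'}\ge\big(e^{-\Delta}(1-\Delta)H^{-\Delta}\big)^{3d+1}v_\beta$.

For arbitrary $\Delta$, divide the segment between the two log-odds vectors into $n$ equal pieces. Apply this bound to each piece and let $n\to\infty$.

**Part 2.** Apply Lemma 3.2 in each window $[kL,(k+1)L]$, $k\ge0$, to obtain indices $i_k<j_k$. Put $j_{-1}=0$. The intervals $(i_k,j_k]$ are disjoint, and $j_k-j_{k-1}\le2L$.

Under $\beta'$, use the following random sequence. Follow $\boldsymbol a$. Upon completing step $j_k$, keep following it with probability

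$$\prod_{j_{k-1}<t\le j_k}\bar\beta_{a_t}/\bar\beta'_{a_t},$$

where $0/0=1$. Otherwise, repeat the word $(a_{i_k+1},\dots,a_{j_k})$ forever. Let $p'$ be the outcome law.

*Before diversion.* Let $\pi'_t$ be the probability of playing step $t+1$ without having been diverted. By construction $\pi'_{j_k}=\pi_{j_k}$. By (5), $\pi_t\le\pi'_t\le e^{2L\Delta}\pi_t$ for all $t$. So the undiverted steps contribute between $e^{-\Delta}p$ and $e^{2L\Delta}p$ to $p'$. The probability of diversion at $j_k$ is at most $(e^{2L\Delta}-1)\pi_{j_k}$.

*After diversion.* Write $i=i_k$ and $j=j_k$. Consider one pass through the loop under $\beta'$, started from a measure $b$. Let $\Gamma b$ be the measure of outcomes produced during the pass, and $\Theta b$ the measure of states at its end on the event that no outcome occurred. Both maps are linear and monotone. Lemma 3.2 and (5) give

$$\Theta b_i\le\tfrac12b_i,\qquad\pi_jb_j\le\tfrac12\pi_ib_i,\qquad\pi_i\Gamma b_i\le e^{L\Delta}\sum_{i<t\le j}p_t.$$

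This loop therefore contributes at most

$$(e^{2L\Delta}-1)\sum_{l\ge0}\Gamma\Theta^l(\pi_jb_j)\le(e^{2L\Delta}-1)\,e^{L\Delta}\sum_{i<t\le j}p_t.$$

Sum over $k$, and use $x^2+(x^2-1)x\le x^4$ for $x=e^{L\Delta}\ge1$. We obtain $e^{-\Delta}p\le p'\le e^{4L\Delta}p$. Lemma B.3 with $q=0$ completes the proof. ∎

### B.3 Proof of Lemma 3.2

**Step 1: Nonnegative coordinates.** Put $n=d^2$. Lemma B.2, applied to $\phi(\cdot,a)$, gives

$$bP_a=\sum_{i=1}^n\lambda_{a,i}(b)\,\mathbb P(\cdot|s_{a,i},a)\qquad(b\in E).$$

Comparing masses shows that $\sum_i\lambda_{a,i}(b)=b(\mathcal S)$. Hence the matrices

$$Q_{a,a'}(i,j)=\lambda_{a',j}\big(\mathbb P(\cdot|s_{a,i},a)\big)$$

are stochastic. They factor through $E$, so their ranks are at most $d$. Together they have $m=A^2n^2$ entries.

For $t\ge2$, the probability vectors $y_t=(\lambda_{a_t,i}(b_{t-1}))_i$ satisfy

$$y_{t+1}=y_tQ_{a_t,a_{t+1}},\qquad b_t=\sum_iy_t(i)\,\mathbb P(\cdot|s_{a_t,i},a_t).\tag{6}$$

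Let $h=\lceil\beta_0^{-1}\ln(4n^2)\rceil$ and $x_t=(1-\beta_0)^{th}y_{2+th}$. Then $x_t=x_{t-1}B_t$, where $B_t$ is $(1-\beta_0)^h$ times a product of $h$ of the matrices $Q_{a,a'}$. In particular, its entries are at most $1/(4n^2)$.

By (6), it suffices to find $t<t'$ with

$$2+t'h\le L,\qquad a_{2+th}=a_{2+t'h},\qquad x_{t'}\le x_t/2.$$

**Step 2: Ancestry.** Call a node $(t,i)$ *live* if $x_t(i)>0$, and give it height $z(t,i)=\lfloor-\log_2x_t(i)\rfloor$. For $t\ge1$, consider the matrix

$$R(i,i')=x_{t-1}(i')B_t(i',i)/x_t(i),$$

whose rows are indexed by the live nodes at time $t$. It is nonnegative, has row sums $1$, and has rank at most $d$.

Choose, among its columns, a basis of the column space with maximal volume. By Cramer's rule, every column is a combination of the chosen ones with coefficients in $[-1,1]$. Every row has an entry of at least $1/n$. It therefore has an entry of at least $1/(nd)\ge1/n^2$ in some chosen column $i'$. Fix one such column and call $(t-1,i')$ the *parent* of $(t,i)$.

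Parents are live, and there are at most $d$ of them at each time. Moreover,

$$B_t(i',i)\le\frac{x_t(i)}{x_{t-1}(i')}\le n^2B_t(i',i)\le\frac14.\tag{7}$$

So height increases by at least $2$ from parent to child.

**Step 3: Few height differences.** An entry of a product of $h$ matrices is a sum of at most $n^{h-1}$ monomials in their entries. By (7), the ratio between the value of a live node and that of its $\ell$-th ancestor is within a factor in $[1,n^{2h\ell}]$ of $(1-\beta_0)^{h\ell}$ times a monomial of degree $h\ell$ in the $m$ entries.

There are at most $(h\ell+1)^m$ such monomials. Each allows at most $2h\ell\log_2n+3$ integer height differences. Hence the height difference between a node and its $\ell$-th ancestor takes at most

$$3n(h\ell+1)^{m+1}\tag{8}$$

values.

**Step 4: Pigeonhole.** Put $\Lambda(\ell)=4n^2(h\ell+1)$. Define $\ell_{d+1}=1$ and

$$\ell_k=\ell_{k+1}+\Lambda(\ell_{k+1})^{3nm}\qquad(k=d,\dots,1).$$

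Then $\Lambda(\ell_k)\le\Lambda(\ell_{k+1})^{5nm}$, with $nm=A^2d^6$. Also $h+1\le4n/\beta_0$, so $\Lambda(1)\le16d^6/\beta_0$. It follows that $2+h\ell_1\le\Lambda(\ell_1)\le L$.

The *width* of a time window is the number of distinct ancestors, at its left end, of the live nodes at its right end. A window of positive length has width between $1$ and $d$.

Let $k\le d$ be the largest index for which some window $[u,u+\ell_k]\subseteq[0,\ell_1]$ has width at least $k$. Choose $k$ ancestral lines crossing this window with distinct left ends. They are disjoint, because lines that meet share all earlier nodes.

Put $\ell=\ell_{k+1}$ and take $t\in[u+\ell,u+\ell_k]$. By the choice of $k$, the window $[t-\ell,t]$ has width at most $k$. Our lines already supply $k$ ancestors. So the $\ell$-th ancestor of every live node at time $t$ lies on one of them.

Define the *type* of $t$ to record:

- the action $a_{2+th}$;
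- which nodes at time $t$ are live;
- for each live node, the line containing its $\ell$-th ancestor and its height difference from that ancestor.

By (8), the number of types is at most

$$A\big(1+3dn(h\ell+1)^{m+1}\big)^n\le\Lambda(\ell)^{3nm}.$$

There are $\Lambda(\ell)^{3nm}+1$ eligible times, so two of them, $t<t'$, have the same type. Heights increase by at least $2$ per step along each line. Hence $z(t',i)\ge z(t,i)+2$ for every live coordinate, which gives $x_{t'}\le x_t/2$. ∎

## C Sharp Thresholds: Proofs

We construct a language whose words can be very long but not arbitrarily long. We then build an MDP in which an unobserved agent is nearly safe only while it plays a word of that language.

### C.1 A Finite Language with Long Words

A *letter* is a pair $(j,i)$ with *level* $j\in\{1,\dots,k\}$ and *digit* $i\in\{0,\dots,m\}$. Define

$$T_1=1,\qquad T_{j+1}=\binom{T_j+m}{m}-1,\qquad W_j=(T_j+1)^{m-1}.$$

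The letter $(j,0)$ has weight $0$, and $(j,i)$ has weight $(T_j+1)^{i-1}$ for $i\ge1$. For a word $B$, let $x_j(B)$ be the total weight of its level-$j$ letters. Let $\bar x_j(B)$ be $W_j$ times the number of these letters, minus $x_j(B)$.

The *forbidden* words are of two kinds:

- two consecutive letters of level $1$;
- for $1\le j<k$, the words $eBfB'e'$ with $x_j(B)+\bar x_j(B')\le T_jW_j$, where $e,e'$ are letters of level above $j$, the letter $f$ has level $j+1$, and $B,B'$ are possibly empty words with levels at most $j$.

A word is *legal* if it has no forbidden contiguous subword.

**Lemma C.1.** The maximum length $N$ of a legal word satisfies $3^{m^{k-3}}\le N<\infty$.

*Proof.* Call a word $B$ with levels at most $j$ a *$j$-block* if $\#B\#$ is legal, where $\#$ is a formal letter of level $k+1$. Replacing either $\#$ by any letter of level above $j$ does not affect legality.

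We claim that a $j$-block has at most $T_j$ letters of level $j$, and that every sequence of $T_j$ digits is carried by the level-$j$ letters of some $j$-block. This is clear for $j=1$.

For the inductive step, write a word with levels at most $j+1$ as $B_0f_1B_1\cdots f_tB_t$, where the $f_l$ are its letters of level $j+1$. It is a $(j+1)$-block exactly when each $B_l$ is a $j$-block and

$$x_j(B_{l-1})+\bar x_j(B_l)>T_jW_j\qquad(1\le l\le t).\tag{9}$$

By induction, $\bar x_j(B_l)\le T_jW_j-x_j(B_l)$, with equality when $B_l$ has $T_j$ letters of level $j$. So (9) forces $x_j(B_l)$ to decrease strictly.

By uniqueness of base-$(T_j+1)$ expansions, sums of at most $T_j$ weights take exactly $\binom{T_j+m}{m}=T_{j+1}+1$ values. Hence $t\le T_{j+1}$. Each value is attained by a block with exactly $T_j$ letters of level $j$. Listing such blocks in decreasing order gives $t=T_{j+1}$, with the digits of the $f_l$ unrestricted. This proves the claim, and so $N\ge T_k$.

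Put $U_j=T_j+1$. Then $U_3=\binom{2m}{m}\ge3m$ and $U_{j+1}\ge U_j^m/m!\ge m(U_j/m)^m$. Therefore $T_k\ge3^{m^{k-3}}$.

If legal words had unbounded length, König's lemma would give an infinite one. Its highest infinitely recurring level cannot be $1$, so write it as $j+1$. A tail of the word then consists of $j$-blocks separated by letters of level $j+1$. By (9), their nonnegative integer values $x_j$ decrease forever, a contradiction. ∎

### C.2 Proof of Theorem 3.3

**The MDP.** The states are $o$, $z$, the states $u_j,u'_j$ for $1\le j<k$, and an absorbing dead state $\dagger$. Put $K=\max_jT_jW_j$. Choose $\varepsilon>0$ with

$$\sqrt\varepsilon\le\min\left\{\tfrac12(2k)^{-N-1},\ \bar\beta_c^N/N^2\right\},$$

and set $\delta=\varepsilon^{K+1/2}$ and $1-\gamma=\bar\beta_c^N\delta$.

Each letter $a$ is an action. It follows each applicable edge in the table with probability $\varepsilon^{\rm cost}/(2k)$. From any live state, the remaining probability, which is at least $1/2$, goes to $o$.

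| Edge | Level of $a$ | Cost |
|---|---|---|
| $o\to z$ and $z\to\dagger$ | $1$ | $0$ |
| $o\to u_j$ | $>j$ | $K-T_jW_j$ |
| $u_j\to u_j$ | $\le j$ | $x_j(a)$ |
| $u_j\to u'_j$ | $j+1$ | $0$ |
| $u'_j\to u'_j$ | $\le j$ | $\bar x_j(a)$ |
| $u'_j\to\dagger$ | $>j$ | $0$ |

There are two further actions. *Flush* sends $o$ to $\dagger$ and every other live state to $o$. *Reset* sends each live state to $\dagger$ with probability $\delta$, and to $o$ otherwise.

The reward is $r(s,a)=1-\mathbb P(\dagger|s,a)$. Thus rewards are also linear in the features $\phi(s,a)=\mathbb P(\cdot|s,a)\in\mathbb R^{2k+1}$.

A path of table edges from $o$ to $\dagger$ has cost at most $K$ exactly when it reads a forbidden word. This has two consequences for words played from $o$.

(a) *A legal word kills with probability at most $N\varepsilon^{K+1}$.* The last excursion from $o$ is determined by its starting time and first edge. There are at most $Nk$ choices, each of probability at most $\varepsilon^{K+1}/(2k)$.

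(b) *Every word of $N+1$ actions kills with probability at least $\delta$.* At each time the state is $o$ or $\dagger$ with probability at least $1/2$. So a word containing flush kills with probability at least $1/2$. A word containing reset kills with probability at least $\delta$. Any other word contains a forbidden subword, and kills with probability at least $\frac12(2k)^{-N-1}\varepsilon^K\ge\delta$.

**Lower bound in (4).** Play in cycles starting at $o$. In each cycle, follow a fixed legal word of length $N$.

- If a data-burst shows $o$, start a new cycle.
- If it shows another live state, flush and start a new cycle.
- If the word ends without a data-burst, reset and start a new cycle.

By (a), a cycle kills with probability at most $q=N\varepsilon^{K+1}+\bar\beta^N\delta$, and otherwise ends at $o$. The probability of death within $t$ steps is thus at most $tq$. Hence

$$1-v_\beta(o)\le\frac q{1-\gamma}\le\frac1N+\Big(\frac{\bar\beta}{\bar\beta_c}\Big)^N.$$

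**Upper bound in (4).** Fix a deterministic policy and condition on the entire past, including hidden states. The next action leads to $o$ or $\dagger$ with probability at least $1/2$. At that point the policy prescribes a word of $N+1$ actions to be played in the absence of data-bursts. Independently of the transitions, its first $N$ steps have no data-burst with probability $\bar\beta^N$.

By (b), each window of $N+2$ steps kills with conditional probability at least $\bar\beta^N\delta/2$. The expected total reward is therefore at most $2(N+2)/(\bar\beta^N\delta)$. Multiplying by $1-\gamma$ gives the bound. ∎

### C.3 Proof of Corollary 3.4

The upper bound follows from Theorem 3.1.

For the lower bound, take $k=\lfloor(d-1)/2\rfloor$ and $m=\lfloor\sqrt A\rfloor$. Then $2k+1\le d$, $k(m+1)+2\le A$, and $k-3\ge d/10$. Fix $\beta_0<\beta_c<\beta_1<1$. For large $N$, (4) gives $v_{\beta_1}(o)\ge1/2$ and $v_{\beta_0}(o)\le e^{-\Omega(N)}$. So $C^*=\Omega(N)$, and $\log\log N=\Omega(d\log A)$. ∎

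## D Silent Actions: Proofs

We use the following result.

**Theorem D.1** ([CSZ22], building on [RSV02; VZ16]). In a POMDP with finitely many states, actions and signals, the normalized discounted value from any initial distribution converges as $\gamma\to1$. The limit equals the supremum of $\mathbb E[\liminf_n\frac1n\sum_{t\le n}r_t]$ over all randomized history-dependent strategies. This supremum is unchanged if only deterministic finite-memory strategies are allowed.

### D.1 Plans and Phantom Data-Bursts

By monotonicity, assume $\beta'\le\beta$, and put $\Delta=\|\beta-\beta'\|_\infty$.

Under $\beta'$, whenever an action $a\in\mathcal A_*$ produces no data-burst, the agent may declare a *phantom* with probability $(\beta_a-\beta'_a)/\bar\beta'_a$. Phantoms then have probability $\beta_a-\beta'_a\le\Delta$, independently of the state. Real and phantom data-bursts together have probability $\beta_a$.

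Let $\mathcal Q$ be the closure of the set of products of transition matrices of silent actions, including the identity. Each eventually periodic silent sequence has a vector of expected long-run average rewards, indexed by the initial state. Let $\mathcal W\subseteq[0,1]^{\mathcal S}$ be the closure of the set of these vectors. A *move* is one of the following:

- A pair $(Q,a)\in\mathcal Q\times(\mathcal A\setminus\mathcal A_0)$. It applies $QP_a$ and then, with probability $\beta_a$, ends by revealing the state.
- A vector $\alpha\in\mathcal W$. From state $x$, it ends in win with probability $\alpha(x)$ and in lose otherwise.

A *plan* is an infinite sequence of moves, followed until one of them ends it. The space of plans is compact.

Let $T_\beta(u)$ be the matrix of outcome probabilities of plan $u$, with rows indexed by initial states. Let $T^{\le J}_\beta(u)$ be the contribution of its first $J$ moves. Each move ends the plan with probability at least $\beta_0$. So these matrices are jointly continuous in $(\beta,u)$. Their zero patterns do not depend on $\beta\in\mathcal B$.

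For every plan $u$,

$$g_{\beta'}\ge T_{\beta'}(u)\,g_{\beta'}\quad\text{on }\mathcal S.\tag{10}$$

Indeed, if the moves come from actual silent words and sequences, the agent can execute them and continue near-optimally after the data-burst. Theorem D.1 then gives (10). Such plans are dense, so continuity gives the general case.

### D.2 Proof of Theorem 4.1

**Step 1: Every plan has a fallback.** We claim that there are $J<\infty$ and $c>0$ such that each plan $u$ has a plan $\hat u$ with

$$c\,T_{\beta'}(\hat u)\le T_\beta^{\le J}(u)\qquad\text{for all }\beta,\beta'\in\mathcal B.\tag{11}$$

Fix any plan $\hat u$. Since the matrices are finite, there is $J$ for which $T_\beta^{\le J}(\hat u)$ has the same positive entries as $T_\beta(\hat u)$. By continuity and compactness of $\mathcal B$, the corresponding entries of $T_\beta^{\le J}(u)$ are at least some $c>0$, for all $\beta\in\mathcal B$ and all $u$ in a neighborhood of $\hat u$.

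Entries of $T_{\beta'}(\hat u)$ are at most $1$, so (11) holds in this neighborhood. Take a finite subcover, the largest $J$, and the smallest $c$.

**Step 2: Imitating one plan.** Fix a plan $u$ and a state $s$. Write its outcome law under $\beta$ as $\rho=\sum_t\rho^{(t)}$, where $\rho^{(t)}$ is the contribution of move $t$. Let $\xi_t$ be the subprobability vector of states after move $t$ on the event that the plan has not ended.

Under $\beta'$, follow $u$. At the first phantom, switch to the fallback of the remaining plan. Let $\rho'$ be the outcome law.

The outcomes produced before any phantom contribute between $e^{-\Delta/\beta_0}\rho$ and $\rho$. Since $\bar\beta_a\ge\beta_0$ on $\mathcal A_*$, the state measure at a first phantom at move $t$ is at most $(\Delta/\beta_0)\xi_t$. By (11), its subsequent contribution is at most

$$\frac{\Delta}{c\beta_0}\sum_{l=t+1}^{t+J}\rho^{(l)}.$$

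Summing over $t$ gives

$$e^{-\Delta/\beta_0}\rho\le\rho'\le e^{J\Delta/(c\beta_0)}\rho.\tag{12}$$

Since $\rho'$ comes from a mixture of plans, (10) gives $g_{\beta'}(s)\ge\rho'(g_{\beta'})$.

**Step 3: Imitating a recurrent class.** Under $\beta$, a deterministic finite-memory strategy induces a finite Markov chain on state–memory pairs. Say that a recurrent class *reveals* $s$ if, with positive probability, a transition in it carries a data-burst showing $s$. Let $G(s)$ be the supremum of the average rewards of all such classes, over all such strategies. Put $G(s)=0$ if there are none. We claim that

$$g_{\beta'}(s)\ge e^{-\tau\Delta}G(s),\tag{13}$$

where $\tau$ depends only on the MDP and $\beta_0$.

Fix a strategy $\sigma$ and a recurrent class revealing $s$. Start $\sigma$ from a pair $(s,m_0)$ reached by such a data-burst. Call an action *allowed* at $B\subseteq\mathcal S$ if $\sigma$ plays it after some positive-probability history whose belief has support $B$.

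Consider the pairs $(x,B)$, where $B$ is a support that occurs and $x\in B$ is the true state. There are at most $M=|\mathcal S|2^{|\mathcal S|}$ of them. The next support depends only on the current support, the action and the observation. So allowed actions keep the process among these pairs.

Let $\tilde s$ be any state revealed by the class. Each pair occurs with positive probability under $\sigma$, which afterwards reveals $\tilde s$ almost surely. Hence from each pair there is a path of at most $M$ allowed transitions ending with a data-burst showing $\tilde s$.

Let $p_{\min}$ be the smallest positive transition probability. Under $\beta'$ and uniformly random allowed actions, each transition on this path has probability at least $p_{\min}\beta_0/A$. So this rule reveals $\tilde s$ within expected time

$$\tau=M\big(A/(p_{\min}\beta_0)\big)^M.$$

Now run $\sigma$ under $\beta'$. At each phantom, draw $\tilde s$ from the current belief. Because $0<\beta_a<1$, the support of this belief occurs under $\sigma$, and the class reveals $\tilde s$. Make a detour using random allowed actions until $\tilde s$ is actually revealed. Then resume $\sigma$ as though the phantom had shown $\tilde s$.

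With the detours deleted, the actions and observations have the same law as under $\beta$. The conditional law of the current state at each retained step is also the same. Consider the cycles between successive real or phantom data-bursts leading to $(s,m_0)$. Their retained expected length $\ell$ and retained expected reward are therefore unchanged.

The detours add nonnegative reward and at most $\ell\Delta\tau$ expected time per cycle. By the renewal–reward theorem, the average reward is at least that of the class divided by $1+\Delta\tau$. This proves (13).

**Step 4: Combining the two cases.** Consider a fully observed problem on $\mathcal S\cup\{\mathrm{win},\mathrm{lose}\}$. At state $s$, the agent either chooses a plan and moves according to its outcome law under $\beta$, or stops, winning with probability $G(s)$ and losing otherwise. Let $U(s)$ be the supremum of the winning probability.

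We first show $g_\beta\le U$. Fix a deterministic finite-memory strategy, and let $X$ be its almost surely existing average reward. After each data-burst it prescribes an eventually periodic action-sequence. Cutting this sequence after each nonsilent action gives a plan, in which a silent tail becomes a move in $\mathcal W$.

Use these plans until the $n$-th data-burst, and then stop. If $s^{(n)}$ is the state revealed at that time, the winning probability is

$$\mathbb E[X;\ \text{fewer than }n\text{ data-bursts}]+\mathbb E[G(s^{(n)});\ \text{at least }n\text{ data-bursts}].$$

When there are infinitely many data-bursts, almost surely all but finitely many occur inside the final recurrent class. So $G(s^{(n)})\ge X$ for large $n$. Fatou's lemma gives $\mathbb EX\le U(s)$, and Theorem D.1 gives $g_\beta\le U$.

The value $U$ is approached by deterministic stationary choices. To see this, discount each decision by $\lambda<1$. The discounted problem has finitely many states and compact sets of transition rows, so it has a stationary optimum. The undiscounted winning probability of that optimum is at least the discounted value, which increases to $U$ as $\lambda\uparrow1$.

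Fix a stationary choice with winning probabilities $\eta$. Replace each plan row $\rho$ by the row $\rho'$ of Step 2. Replace each stopping row by a lottery that wins with probability $e^{-\tau\Delta}G(s)$ and loses otherwise.

By (10) and (13), the nonnegative function $g_{\beta'}$ is superharmonic for the new chain. It therefore dominates the new winning probabilities $\eta'$. By (12), Lemma B.1 applies with

$$c_1=e^{-(1/\beta_0+\tau)\Delta},\qquad c_2=e^{J\Delta/(c\beta_0)}.$$

For stopping rows, its second hypothesis holds because $\rho(w)=\rho'(w)=1$. Hence

$$g_{\beta'}\ge e^{-C\Delta}\eta,\qquad C=|\mathcal S|\Big(\frac1{\beta_0}+\tau+\frac{J}{c\beta_0}\Big).$$

Taking the supremum over stationary choices gives $g_{\beta'}\ge e^{-C\Delta}U\ge e^{-C\Delta}g_\beta$.

Finally, every trigger function lies in the relative interior of some $\mathcal B$. Applying the inequality in both directions rules out both alternatives in Definition 2.2. ∎
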